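# What the Kernel Kaplan–Meier Estimator of the Ratio of Paired Event Times Estimates When Follow-up Is Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** The growth modulation index (GMI) is the ratio of a patient's times to progression on two successive treatments. Chen et al. (2021) estimate its survival function by averaging kernel conditional Kaplan–Meier curves. When follow-up is bounded, this function is in general not identifiable, yet the estimator still returns a value. We determine what that value means, assuming independent censoring that is regular at its endpoint, a continuous conditional hazard, and the modified Silverman or Gaussian kernel. The estimator extrapolates the hazard from the edge of the risk set, and its mean converges to an explicit limit. If the hazard of GMI increases with the prior time to progression, as in the original simulation model, this limit is the largest value compatible with the data. The estimator converges to it in probability if and only if an effective sample size at the edge diverges. If that size tends to zero, the estimator has an explicit nondegenerate limit law. For uniform censoring and the Gaussian kernel, this happens at every bandwidth allowed by the original conditions. For uniform censoring, the modified Silverman kernel and a bandwidth of order $n^{-2/5}$, we prove asymptotic normality at rate $n^{1/10}$ when the log prior time is bounded and the hazard is Lipschitz.

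## 1 Introduction

Many targeted cancer therapies delay progression without shrinking the tumor. To assess them in single-arm trials, Von Hoff (1998) compared the time to progression $T_1$ on a new treatment with the same patient's time $T_0$ on the previous one. The ratio $T_1/T_0$ is the growth modulation index (GMI). Efficacy is judged by $S_{\rm G}(r)=\Pr(T_1/T_0>r)$ at a threshold such as $r=1.3$.

Chen et al. (2021) observed that censoring of $T_1$ induces dependent censoring of GMI. They replaced the Kaplan–Meier (KM) estimator by an average of kernel conditional KM estimators given $T_0$, and derived a root-$n$ Gaussian limit. Their method is the one recommended in the benchmark of Nichetti et al. (2025). Edelmann et al. (2025) give a broader critique of the endpoint.

That Gaussian limit involves the reciprocal of the conditional probability of being at risk. In a trial, follow-up ends at some time $\tau$, and this probability is zero at ratio $r$ whenever $T_0>\tau/r$. Such patients occur in the simulation design of Chen et al. themselves. An ordinary KM curve signals the end of follow-up by running out of subjects. On the ratio scale there is no such signal, because patients with short $T_0$ remain at risk and a kernel of unbounded support always reaches them. What, then, does the estimator estimate? To our knowledge this question has not been studied.

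The identification problem itself is familiar for successive event times (Lin, Sun and Ying, 1999). Dobler and Möllenhoff (2022) avoid it for paired data by truncating the estimand. The theory of the conditional KM estimator (Beran, 1981; Dabrowska, 1989) and of its average (Akritas, 1994) concerns the region where subjects are at risk. Van Keilegom and Akritas (1999) and Escobar-Bach and Van Keilegom (2019) go beyond that region by designing estimators for location-scale and extreme value models. Pfister and Bühlmann (2024) study nonparametric extrapolation bounds. It is also well known that a kernel smoother far from its design points behaves like a nearest neighbor rule. Here the edge of the design moves with the ratio and the errors accumulate along it, so the result depends on both the kernel tail and the censoring distribution.

In this paper, we find the limit of the unmodified estimator, a necessary and sufficient condition for convergence to it, and limit laws on both sides of that condition. We also identify the limit as a sharp bound under a monotonicity restriction, of the kind introduced by Manski and Pepper (2000). Section 2 states the results. Section 3 applies them to the published simulation design, Section 4 works out an example in closed form, and Section 5 is a discussion. Proofs are in the Appendix.

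## 2 Methods

Let $C_1$ be the censoring time, $Y_1=\min(T_1,C_1)$, $\Delta_1=I(T_1\le C_1)$ and $X=\log T_0$. We observe $n$ independent copies of $(T_0,Y_1,\Delta_1)$. Put
$$A_j(s)=I(Y_{1j}/T_{0j}\ge s),\qquad N_j(s)=I(Y_{1j}/T_{0j}\le s,\ \Delta_{1j}=1).$$
For a kernel $K$ and bandwidth $a_n$, define, with $0/0=0$,
$$w_j(s,x)=\frac{K\{(X_j-x)/a_n\}A_j(s)}{\sum_kK\{(X_k-x)/a_n\}A_k(s)},\qquad \hat S(t|x)=\prod_{s\le t}\Big\{1-\sum_jw_j(s,x)\,dN_j(s)\Big\}.$$
The estimator of Chen et al. is $\hat S_{\rm G}(r)=n^{-1}\sum_i\hat S(r|X_i)$. They use the modified Silverman kernel
$$K(u)\propto e^{-|u|/\sqrt2}\,\big|\sin(|u|/\sqrt2+\pi/4)\big|.$$

Fix $r>0$. Let $S_C(t)=\Pr(C_1\ge t)$ and $b(s)=\log(\tau/s)$. We use four conditions.

* **(C1)** $X$ is supported on a closed interval $\mathcal I$, possibly unbounded, on which it has a continuous positive density $f$. The conditional hazard $\lambda(s|x)$ of GMI given $X=x$ is continuous on $[0,\infty)\times\mathcal I$. The corresponding survival function is $S(s|x)$.
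* **(C2)** $C_1$ is independent of $(T_0,T_1)$, $\Pr(C_1\le\tau)=1$, and $S_C(\tau e^{-u})/u^\gamma\to g$ as $u\downarrow0$, for some $\gamma\ge0$ and $0<g<\infty$.
* **(C3)** $b(r)$ is interior to $\mathcal I$, and $\lambda\{r|b(r)\}>0$.
* **(C4)** $K$ is the modified Silverman or the Gaussian kernel. The bandwidth is nonrandom, $na_n\to\infty$, and $a_n=O(n^{-\kappa})$ for some $\kappa>0$.

A common maximum follow-up reached with positive probability gives $\gamma=0$, and uniform censoring gives $\gamma=1$. Condition (C3) makes $T_0>\tau/r$ possible. Condition (C4) covers the bandwidth range $na_n\to\infty$, $na_n^4\to0$ of Chen et al.

A subject at risk at ratio $s$ has $X\le b(s)$, so we call $b(s)$ the edge of the risk set. Extend the hazard from the edge by setting
$$\lambda^*(s|x)=\lambda\big(s\,\big|\min\{x,b(s)\}\big),\qquad S^*(t|x)=e^{-\int_0^t\lambda^*(s|x)ds},\qquad S^*_{\rm G}(r)=E\,S^*(r|X).$$
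Define the effective sample size at the edge by
$$m_n=n\,\epsilon_n^{1+\gamma},\qquad \epsilon_n=\begin{cases}\sqrt2\,a_n&\text{for the modified Silverman kernel,}\\ a_n^2&\text{for the Gaussian kernel.}\end{cases}$$

**Theorem 1.** *Under (C1)–(C4), $E\hat S_{\rm G}(r)\to S^*_{\rm G}(r)$. Moreover, ${\rm Var}\,\hat S_{\rm G}(r)\to0$ if and only if $m_n\to\infty$. Thus $\hat S_{\rm G}(r)\to S^*_{\rm G}(r)$ in probability if $m_n\to\infty$, and otherwise $\hat S_{\rm G}(r)$ does not converge in probability to any constant.*

We next describe the fluctuations. Let $s_0=\tau\exp(-\sup\mathcal I)$, which is zero if $T_0$ is unbounded, and put
$$L(r)=\Pr(T_1>rT_0,\ T_0\le\tau/r),\qquad U(r)=L(r)+\Pr(T_1>\tau,\ T_0>\tau/r).$$

**Theorem 2.** *Under (C1)–(C4), if $m_n\to0$, then $\hat S_{\rm G}(r)$ converges in distribution to*
$$L(r)+\Psi(\zeta),\qquad \Psi(z)=\Pr(T_1>\tau,\ \tau/r<T_0\le\tau/z),$$
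*where $\zeta$ takes values in $[s_0,r]$ and*
$$\Pr(\zeta\le z)=\exp\Big[-\int_z^r\lambda\{s|b(s)\}\,ds\Big],\qquad s_0<z\le r.$$
*If $\lambda\{s|b(s)\}>0$ on $(s_0,r]$, the support of this limit is the whole interval $[L(r),U(r)]$.*

In this regime, all patients beyond the edge borrow their hazard from one subject, the one at risk with the largest $T_0$. An observed progression of that subject sets all their curves to zero at once. The variable $\zeta$ is the limit of the last ratio at which this happens.

For the other regime, define
$$\beta(s)=g\,f\{b(s)\}\,S\{s|b(s)\},\qquad p(s)=E\big[S^*(r|X)\,I\{X>b(s)\}\big],$$
$$\mu(\phi)=\int_0^\infty e^{-v}|\sin(v+\phi)|\,v^\gamma dv,\qquad k(v)=\frac{e^{-v}}{\pi}\int_0^\pi\frac{|\sin(v+\phi)|}{\mu(\phi)}\,d\phi .$$

**Theorem 3.** *Assume (C1)–(C3), with $\mathcal I$ compact and $\lambda(s|x)$ Lipschitz in $x$ uniformly over $s\le r$. Let $K$ be the modified Silverman kernel, and let $a_n$ be nonrandom and of exact order $n^{-\alpha}$, where $1/(3+\gamma)<\alpha<1/(1+\gamma)$. Then $\sqrt{m_n}\{\hat S_{\rm G}(r)-S^*_{\rm G}(r)\}$ converges in distribution to $N(0,\sigma^2)$, where*
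$$\sigma^2=\int_0^\infty k(v)^2v^\gamma dv\ \int_{s_0}^r\frac{p(s)^2\,\lambda\{s|b(s)\}}{\beta(s)}\,ds>0 .$$

It remains to relate $S^*_{\rm G}(r)$ to the target. A natural restriction is regression to the mean, in the sense that a longer prior time makes a large ratio harder to achieve:

* **(M)** For every $0<s\le r$, $\lambda(s|x)$ is nondecreasing in $x$.

We say that (M) is strict if these functions are strictly increasing. Call a model *compatible* if it satisfies (C1) and has the same $f$, censoring law and observed-data law as the true model. Let $S_{\rm KM}(r)$ be the limit of the ordinary KM estimator applied to the censored ratios.

**Theorem 4.** *Assume (C1)–(C3).*

*(a) Over compatible models, $S_{\rm G}(r)$ has infimum $L(r)$ and supremum $U(r)$.*

*(b) Suppose (M) holds. Over compatible models satisfying (M), the set of values of $S_{\rm G}(r)$ is exactly $(L(r),S^*_{\rm G}(r)]$. Furthermore,*
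$$S_{\rm G}(r)\le S^*_{\rm G}(r)\le S_{\rm KM}(r),$$
*and both inequalities are strict if (M) is strict.*

*(c) Suppose $\log T_0=u+e_0$ and $\log T_1=u+e_1$, where $u,e_0,e_1$ are independent with positive densities. If the densities of $u$ and $e_1$ are log-concave, then (M) holds. If both are strictly log-concave, then (M) is strict.*

Under (M), therefore, the kernel estimator targets the most optimistic value that the data allow. Under strict (M), the ordinary KM estimator targets a value that the data rule out.

When $\tau$ is known, the bounds in (a) can be estimated by stopping each conditional curve at the edge. We show in the Appendix that under (C1)–(C4), whatever the behavior of $m_n$, they are consistently estimated by
$$\hat L(r)=\frac1n\sum_{i:\,T_{0i}\le\tau/r}\hat S(r|X_i),\qquad \hat U(r)=\hat L(r)+\frac1n\sum_{i:\,T_{0i}>\tau/r}\hat S(\tau/T_{0i}|X_i).$$

## 3 The Published Simulation Studies Revisited

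Chen et al. generate conditionally independent Weibull times, with shape $2$ or $10/3$ and scales proportional to a shared gamma frailty. Censoring is uniform on $(0.85\tau,\tau)$. Conditions (C1)–(C3) hold for every $r$, with $\mathcal I=\mathbb R$ and $\gamma=1$. The log-gamma and extreme value densities are strictly log-concave, so Theorem 4 gives
$$S_{\rm G}(r)<S^*_{\rm G}(r)<S_{\rm KM}(r).$$

Hence the kernel estimator is inconsistent in this design, with a positive asymptotic bias smaller than that of KM. Every row of their Tables 1 and 2 shows this ordering. For example, with shape $2$, equal medians, $r=1.7$ and 30% censoring, the reported biases at $n=50,70,90$ are .032, .030 and .031. Those of KM are .068, .067 and .070.

They also report similar results for three bandwidths. Table 1 shows that these choices differ asymptotically. We replace their estimated scale factor in the bandwidth by a constant.

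**Table 1.** Behavior of $\hat S_{\rm G}(r)$ under uniform censoring.

| Kernel | Bandwidth | Order of $m_n$ | Behavior |
|---|---|---|---|
| Modified Silverman | $n^{-1/3}$ | $n^{1/3}$ | converges to $S^*_{\rm G}(r)$; rate $n^{1/6}$ |
| Modified Silverman | $n^{-2/5}$ | $n^{1/5}$ | converges to $S^*_{\rm G}(r)$; rate $n^{1/10}$ |
| Modified Silverman | $n^{-1/2}$ | $1$ | variance does not vanish |
| Gaussian | $na_n\to\infty,\ na_n^4\to0$ | $na_n^4$ | random limit of Theorem 2 |

*Note: The two rates use Theorem 3, and are proved for this design after restricting $\log T_0$ to a compact interval with $b(r)$ in its interior. The other statements hold without that restriction.*

Chen et al. preferred the Silverman kernel for numerical stability. The last row gives a statistical reason for that choice. With the Gaussian kernel, their undersmoothing condition $na_n^4\to0$ is exactly the condition $m_n\to0$ of Theorem 2.

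## 4 Example

Suppose that $T_0$ and $T_1$ are independent and that $T_1$ has hazard $h$. Then $\lambda\{s|b(s)\}=\tau h(\tau)/s$, so for $rT_0>\tau$,
$$S^*(r|X)=\Pr(T_1>\tau)\,(rT_0/\tau)^{-\tau h(\tau)}.$$
The estimator thus implicitly gives $T_1$ a Pareto tail beyond $\tau$, with index matched to the hazard at $\tau$.

Now let both times have survival function $e^{-t^2}$, and put $c=\tau^2$ and $z=c/r^2$. Direct integration gives
$$S_{\rm G}(r)=\frac1{1+r^2},\qquad L(r)=\frac{1-e^{-c-z}}{1+r^2},\qquad U(r)=L(r)+e^{-c-z},$$
$$S^*_{\rm G}(r)=L(r)+e^{-c}z\int_1^\infty t^{-c}e^{-zt}\,dt .$$
The limit in Theorem 2 is $L(r)+e^{-c}(e^{-z}-e^{-zW})$, where $\Pr(W>w)=w^{-c}$ for $w\ge1$. Table 2 evaluates these formulas.

**Table 2.** Limiting values for independent Weibull times with shape 2.

| $\Pr(T_1>\tau)$ | $r$ | $L(r)$ | $S_{\rm G}(r)$ | $S^*_{\rm G}(r)$ | $U(r)$ | SD |
|---|---|---|---|---|---|---|
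| $e^{-2}$ | 1.3 | .356 | .372 | .375 | .398 | .013 |
| $e^{-2}$ | 1.5 | .291 | .308 | .312 | .346 | .016 |
| $e^{-2}$ | 1.7 | .240 | .257 | .262 | .307 | .019 |
| $e^{-1}$ | 1.3 | .296 | .372 | .397 | .500 | .069 |
| $e^{-1}$ | 1.5 | .235 | .308 | .339 | .471 | .079 |
| $e^{-1}$ | 1.7 | .190 | .257 | .292 | .450 | .085 |

*Note: SD is the standard deviation of the limit law when $m_n\to0$. No entry is simulated.*

The bias is small when few patients outlast follow-up. When 37% do, it is 2.5 to 3.5 percentage points. If also $m_n\to0$, a standard deviation of about 7 to 8 points remains however large the trial.

## 5 Discussion

Our results do not concern the case in which every patient can be followed beyond $rT_0$. When that fails, part of the reported probability comes from extrapolation, and under (M) the asymptotic error favors the new treatment.

This affects testing. Suppose $m_n\to\infty$ and $S_{\rm G}(r)\le p_0<S^*_{\rm G}(r)$. A Wald test of the true hypothesis $S_{\rm G}(r)\le p_0$, with any standard error tending to zero, then rejects with probability tending to one. By Theorem 4, the data can establish $S_{\rm G}(r)>p_0$ only through the lower bound $L(r)$, even when (M) is assumed. We suggest reporting $\hat L(r)$ and $\hat U(r)$ together with $\hat S_{\rm G}(r)$.

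We have treated a fixed threshold, nonrandom bandwidths and no additional covariates. When $m_n$ has a finite positive limit, we have shown that the variance persists but have not derived the limit law. That law, and confidence limits for $L(r)$, are topics for future work.

## Appendix: Asymptotic properties of $\hat S_{\rm G}(r)$ and sharpness of the bounds

Write $E_x$ for expectation given $X_1=x$, and $s_x=\tau e^{-x}$. Positive constants $c$ and $C$ may change from line to line. Let $J(s)$ be the subject with the largest $X_j$ among those at risk at $s$, and let $\tilde w_j(s)=I\{J(s)=j\}$. If the risk set is empty, all weights are zero.

Use the counting process filtration with $X_1,\dots,X_n$ known at time zero. By (C2), the processes $M_j(t)=N_j(t)-\int_0^tA_j(s)\lambda(s|X_j)\,ds$ are orthogonal martingales. Put
$$Z(s,x)=\hat S(s|x)\,\frac{S^*(r|x)}{S^*(s|x)},\qquad \delta(s,x)=\sum_jw_j(s,x)\lambda(s|X_j)-\lambda^*(s|x).$$
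Then $0\le Z\le1$, $Z(0,x)=S^*(r|x)$ and $Z(r,x)=\hat S(r|x)$. The product rule gives the usual Duhamel equation
$$dZ(s,x)=-Z(s-,x)\Big\{\sum_jw_j(s,x)\,dM_j(s)+\delta(s,x)\,ds\Big\}.\tag{A1}$$

The total decrease of $\hat S(\cdot|x)$ is at most one, and so is the total increase of $S^*(r|x)/S^*(\cdot|x)$. Therefore
$$E_x\int_0^rZ(s-,x)\sum_jw_j(s,x)\lambda(s|X_j)\,ds\le1,\qquad E_x\int_0^rZ(s-,x)|\delta(s,x)|\,ds\le2.\tag{A2}$$
These bounds let us integrate limits over $x$ by dominated convergence.

### Location and size of the weights

**Lemma 1.** *Fix $x$ interior to $\mathcal I$ and $\eta>0$. Let $y(s)=\min\{x,b(s)\}$, and call subject $j$ far if $|X_j-y(s)|>\eta$. Then*
$$E_x\int_0^r\Big[I\Big\{\sum_jw_j(s,x)=0\Big\}+\sum_{j\ \rm far}w_j(s,x)\{1+\lambda(s|X_j)\}\Big]ds\to0 .$$
*If $s_x<r$, the same holds for the weights $\tilde w_j(s)$ with the integral over $(s_x,r]$, with or without conditioning on $X_1$.*

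*Proof.* The points $y(s)$ lie in a compact subset of the interior of $\mathcal I$, and we may take $\eta$ small. Call subject $l\ne1$ an anchor if it is at risk at $s$ and
$$y(s)-\eta/2\le X_l\le y(s)-\eta/4 .$$
For the Silverman kernel, also require the sine factor in $K\{(X_l-x)/a_n\}$ to be at least $1/2$. Since $S_C(\tau e^{-\eta/4})>0$, the probability of being an anchor is bounded below, uniformly over $s\le r$ and large $n$.

A far subject at risk is further from $x$ than any anchor, by at least $\eta/2$. When $x>b(s)$, this uses the fact that nobody above $b(s)$ is at risk. So if an anchor exists, the denominator of the weights is positive and each far subject has $w_j\le e^{-c/a_n}$. For $s>s_x$, each far subject then also has $\tilde w_j=0$.

The event that there is no anchor other than $j$ is independent of subject $j$ and has probability at most $e^{-cn}$. Given $X_1=x$, subject 1 is never both far and at risk. The expression in the lemma is thus at most
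$$re^{-cn}+n\big(e^{-c/a_n}+e^{-cn}\big)\int_0^rE\big[A_2(s)\{1+\lambda(s|X_2)\}\big]ds .$$
The integral is at most $r+1$, so (C4) completes the proof. ∎

On the subjects that are not far, $\lambda$ is bounded and uniformly continuous. Letting $\eta\downarrow0$ gives
$$E_x\int_0^r|\delta(s,x)|\,ds\to0.\tag{A3}$$

**Lemma 2.** *Fix $x$ interior to $\mathcal I$ and $0<s\le r$. Condition on $X_1=x$, and write $w_j=w_j(s,x)$ and $J=J(s)$.*

*(a) If $x<b(s)$, or if $x>b(s)$ and $m_n\to\infty$, then $\max_jw_j\to0$ in probability.*

*(b) If $x>b(s)$ and $m_n$ is bounded, then $1/w_J=O_p(1)$. If moreover $m_n\to0$, then $w_J\to1$ in probability.*

*Proof.* Suppose $x<b(s)$. The kernel is bounded, and is bounded below near zero. The number of subjects at risk within $ca_n$ of $x$ is binomial, apart from subject 1, with mean of order $na_n\to\infty$. This proves the first case of (a).

Suppose $x>b(s)$. Put $D=x-b(s)$ and $v_j=\{b(s)-X_j\}/\epsilon_n$. Among subjects at risk, $v_j\ge0$ and $w_j$ is proportional to $q(v_j)\le1$, where
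$$q(v)=e^{-v}|\sin(v+\phi)|\ \text{ with }\ \phi=D/\epsilon_n+\pi/4,\qquad\text{or}\qquad q(v)=e^{-Dv-\epsilon_nv^2/2},$$
for the Silverman and Gaussian kernels respectively. The subdensity of $b(s)-X$ on the event of being at risk is
$$f\{b(s)-u\}\,S\{s|b(s)-u\}\,S_C(\tau e^{-u})=u^\gamma\{\beta(s)+o(1)\},\qquad u\downarrow0.\tag{A4}$$
Hence the number of subjects at risk with $1\le v_j\le1+\pi$ and $q(v_j)\ge c$ is binomial with mean of order $m_n$. This proves the second case of (a).

For (b), put $\xi_j=n^{1/(1+\gamma)}\{b(s)-X_j\}$. Then $v_j=t_n\xi_j$, where $t_n=m_n^{-1/(1+\gamma)}$ is bounded below. By (A4), the $\xi_j$ of subjects at risk converge to a Poisson process with intensity $\beta(s)\xi^\gamma$. Thus $\xi_J=O_p(1)$, and the gap between the two smallest points is bounded away from zero in probability.

For each $\theta>0$ we have $\sum_jA_j(s)e^{-\theta\xi_j}=O_p(1)$. Indeed, (A4) bounds the mean contribution of subjects within a small fixed distance of the edge, and the others contribute at most $n\exp\{-cn^{1/(1+\gamma)}\}$. Consequently, for each $D'>0$,
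$$\sum_{j\ne J}A_j(s)\,e^{-D't_n(\xi_j-\xi_J)}$$
is $O_p(1)$, and is $o_p(1)$ if $t_n\to\infty$.

For the Gaussian kernel this sum, with $D'=D$, bounds $1/w_J-1$. For the Silverman kernel we take $D'=1$ and must divide by $|\sin(v_J+\phi)|$. The set of $\xi\in[0,M]$ with $|\sin(t_n\xi+\phi)|<\theta$ has length at most $C\theta(M+1/t_n)$. By (A4), it contains a point with probability at most $C_M\theta$. So the sine factor is bounded away from zero in probability, and (b) follows. ∎

By (A1), for $t\le r$,
$$E_x|Z(t,x)-Z(0,x)|\le\Big\{E_x\int_0^t\sum_jw_j(s,x)^2\lambda(s|X_j)\,ds\Big\}^{1/2}+E_x\int_0^t|\delta(s,x)|\,ds .$$
Suppose $t\le s_x$ or $m_n\to\infty$. The first integral then tends to zero, by Lemma 1 for far subjects and Lemma 2(a) for the others. With (A3), this gives
$$E_x|\hat S(t|x)-S^*(t|x)|\to0\qquad\text{if }t\le s_x\text{ or }m_n\to\infty.\tag{A5}$$
For $t\le s_x$ we have $S^*(t|x)=S(t|x)$, and $S(s_x|x)=\Pr(T_1>\tau|X=x)$. The consistency of $\hat L(r)$ and $\hat U(r)$ follows from (A5), exchangeability and the law of large numbers.

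### Proof of Theorem 1

Let $Z_n(s)=n^{-1}\sum_iZ(s,X_i)$. Averaging (A1) gives
$$dZ_n(s)=-\sum_jB_j(s)\,dM_j(s)-D_n(s)\,ds,\tag{A6}$$
where
$$B_j(s)=\frac1n\sum_iZ(s-,X_i)w_j(s,X_i),\qquad D_n(s)=\frac1n\sum_iZ(s-,X_i)\delta(s,X_i).$$
By (A2) and (A3), $E\int_0^r|D_n|\,ds\to0$. Since $Z_n(r)=\hat S_{\rm G}(r)$ and $EZ_n(0)=S^*_{\rm G}(r)$, the mean converges as claimed. If $m_n\to\infty$, then (A5) gives $\hat S_{\rm G}(r)\to S^*_{\rm G}(r)$ in probability, and the variance tends to zero by boundedness.

For the converse, pass to a subsequence on which $m_n$ is bounded. We have
$$d(Z_n^2)=2Z_n(s-)\,dZ_n+\sum_jB_j^2\,dN_j .$$
Because $0\le Z_n\le1$ and ${\rm Var}\,Z_n(0)\le1/n$, taking expectations yields
$${\rm Var}\,\hat S_{\rm G}(r)=\int_0^rE\sum_jB_j(s)^2\lambda(s|X_j)\,ds+o(1).\tag{A7}$$

Fix $s<r$ so close to $r$ that $b(s)$ is interior to $\mathcal I$ and $\lambda\{s|b(s)\}>0$. Let $J=J(s)$, and take an interior point $x>b(s)$. By (A1) and (A3), $E_xZ(s-,x)\to S^*(r|x)>0$. For every $\theta>0$,
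$$E_x\{Z(s-,x)w_J(s,x)\}\ge\theta\big[E_xZ(s-,x)-\Pr\{w_J(s,x)<\theta\mid X_1=x\}\big].$$
By Lemma 2(b), the right side has a positive lower limit when $\theta$ is small. Exchangeability and Fatou's lemma give $\liminf EB_J(s)>0$.

Also $B_J\le1$ and $\lambda(s|X_J)\to\lambda\{s|b(s)\}$ in probability. Hence $\liminf E\{B_J(s)^2\lambda(s|X_J)\}>0$. This holds for an interval of values of $s$, so Fatou's lemma in (A7) shows that the variance stays bounded away from zero. A bounded sequence with this property cannot converge in probability to a constant. ∎

### Proof of Theorem 2

Let $\zeta_n$ be the last $s\le r$ at which subject $J(s)$ has an observed event, or zero if there is none. Then
$$I(\zeta_n\le z)=\prod_{z<s\le r}\Big\{1-\sum_j\tilde w_j(s)\,dN_j(s)\Big\}.\tag{A8}$$

Take an interior point $x>b(r)$. Two products with factors in $[0,1]$ differ by at most the sum of the differences of their factors. Therefore
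$$E_x\big|\hat S(r|x)-\hat S(s_x|x)I(\zeta_n\le s_x)\big|\le E_x\int_{s_x}^r\sum_j|w_j(s,x)-\tilde w_j(s)|\,\lambda(s|X_j)\,ds .$$
The right side tends to zero, by Lemma 1 for far subjects and Lemma 2(b) for the others. Combining this with (A5), we obtain $E|\hat S(r|X_1)-\psi(X_1,\zeta_n)|\to0$, where
$$\psi(x,z)=S(r|x)\,I\{x\le b(r)\}+S(s_x|x)\,I\{x>b(r),\ z\le s_x\}.$$
The function $\psi$ is bounded and monotone in $z$, and $E\psi(X,z)=L(r)+\Psi(z)$ is continuous in $z$. The Glivenko–Cantelli argument gives uniform convergence of $n^{-1}\sum_i\psi(X_i,z)$. Hence
$$\hat S_{\rm G}(r)=L(r)+\Psi(\zeta_n)+o_p(1).$$

For $s_0<z<r$, apply the analogue of (A1) to the product (A8), and use Lemma 1 with $x=b(z)$. This gives
$$\Big|\Pr(\zeta_n\le z)-e^{-\int_z^r\lambda\{s|b(s)\}ds}\Big|\le E\int_z^r\Big|\sum_j\tilde w_j(s)\lambda(s|X_j)-\lambda\{s|b(s)\}\Big|\,ds\to0 .$$
So $\max(\zeta_n,s_0)$ converges in distribution to $\zeta$. Since $\Psi$ is continuous and is constant on $[0,s_0]$, the limit law follows. The statement about its support follows from $\Psi(r)=0$ and $\Psi(s_0)=U(r)-L(r)$. ∎

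### Proof of Theorem 3

Write $m=m_n$ and $\epsilon=\epsilon_n$. The assumptions imply (C4), that $m$ grows like a positive power of $n$, and that $\sqrt m\,\epsilon\log n\to0$.

*Uniform bounds.* For fixed $s$, put $y_i=\min\{X_i,b(s)\}$ and
$$q_{ij}=A_j(s)\,e^{-|X_j-y_i|/\epsilon}\,\big|\sin(|X_j-X_i|/\epsilon+\pi/4)\big|,\qquad Q_i=\sum_jq_{ij}.$$
Then $w_j(s,X_i)=q_{ij}/Q_i$.

Uniformly in $s$ and $X_i$, we have $E(Q_i|X_i)\ge cm$. To see this, count subjects with $(y_i-X_j)/\epsilon\in[1,1+\pi]$, whose probability of being at risk is at least $c\epsilon^\gamma$. If $y_i$ is within $5\epsilon$ of the left endpoint of $\mathcal I$, use the mirror image of this window.

By Bernstein's inequality and a union bound, there is an event $\Omega_s$ on which, for all $i$ and $j$,
$$\Big|\frac{Q_i}{E(Q_i|X_i)}-1\Big|\le\frac1{\log n},\qquad \sum_le^{-|X_l-X_j|/\epsilon}\le Cn\epsilon .$$
Its complement has probability smaller than any power of $1/n$, uniformly in $s$. All integrands below are bounded by powers of $n$, so these complements are negligible by Fubini's theorem. On $\Omega_s$,
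$$w_j(s,X_i)\le Cm^{-1}e^{-|X_j-y_i|/\epsilon},\qquad \max_jB_j\le C/m,\qquad \sum_jB_j\le1.\tag{A9}$$

*Reduction to the martingale.* By (A9), subjects further than $C'\epsilon\log n$ from $y_i$ have total weight at most $\epsilon$, for a large constant $C'$. The Lipschitz condition then gives $|D_n(s)|\le C\epsilon\log n$ on $\Omega_s$. Also $Z_n(0)-S^*_{\rm G}(r)=O_p(n^{-1/2})$, and $m/n\to0$. Thus (A6) gives
$$\sqrt m\{\hat S_{\rm G}(r)-S^*_{\rm G}(r)\}=-\sqrt m\sum_j\int_0^rB_j\,dM_j+o_p(1).$$

By Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1), this integral is asymptotically $N(0,\sigma^2)$ if its predictable variation tends to $\sigma^2$ in probability and the Lindeberg condition holds. The latter follows from $m^2\sum_jB_j^4\le C/m$ on $\Omega_s$. Since $m\sum_jB_j^2\le C$ on $\Omega_s$, it suffices to find the limit of $m\sum_jB_j(s)^2\lambda(s|X_j)$ for almost every fixed $s$.

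*The predictable variation.* Split $B_j=B_j^-+B_j^+$ according to whether $X_i\le b(s)$ or $X_i>b(s)$ in its defining sum. On $\Omega_s$ we have $B_j^-\le C\epsilon/m$. Hence $m\sum_j(B_j^-)^2\le C\epsilon$, and this part is negligible. If $s<s_0$, then $B_j^+=0$.

Let $s_0<s<r$. Put $v_j=\{b(s)-X_j\}/\epsilon$ and $\phi_i=\{X_i-b(s)\}/\epsilon+\pi/4$. By (A4) and the bound $S_C(\tau e^{-u})\le Cu^\gamma$,
$$E(Q_i|X_i)=m\{\beta(s)\mu(\phi_i)+o(1)\}$$
uniformly over $X_i>b(s)$. The function $\mu$ is continuous, positive and $\pi$-periodic. By (A5), $Z(s-,X_i)$ may be replaced by $S^*(r|X_i)$ with average absolute error $o_p(1)$. Uniformly in $j$, therefore,
$$mB_j^+=\frac{A_j(s)e^{-v_j}}{\beta(s)}\Big\{\frac1n\sum_{i:\,X_i>b(s)}S^*(r|X_i)\frac{|\sin(v_j+\phi_i)|}{\mu(\phi_i)}+o_p(1)\Big\}.$$

Replace $v_j$ by a fixed $v$. The average in braces then has variance $O(1/n)$. Its mean is the integral of a fixed integrable function against a periodic function whose period $\pi\epsilon$ tends to zero, and so converges to $p(s)e^vk(v)$. The convergence is uniform in $v$, because these averages are periodic and uniformly Lipschitz in $v$. Thus
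$$mB_j^+=A_j(s)\,\beta(s)^{-1}\{p(s)k(v_j)+e^{-v_j}o_p(1)\}.$$

Finally, (A4) gives $m^{-1}\sum_jA_j(s)e^{-2v_j}=O_p(1)$. It also shows that $m^{-1}\sum_jA_j(s)k(v_j)^2\lambda(s|X_j)$ has variance $O(1/m)$ and mean tending to
$$\beta(s)\,\lambda\{s|b(s)\}\int_0^\infty k(v)^2v^\gamma dv .$$
Substituting and integrating over $s$ gives $\sigma^2$, which is positive by (C3). ∎

### Proof of Theorem 4

For $x<b(s)$ the probability of being at risk is positive, so the observed-data law determines $\lambda(s|x)$. By continuity it also determines $\lambda\{s|b(s)\}$. Conversely, changing $\lambda$ where $x>b(s)$ changes the law of $T_1$ only beyond $\tau$, and leaves the observed-data law unchanged. Only ratios $s\le r$ matter below.

(a) Every compatible model has the same $L(r)$ and $U(r)$, and satisfies $L(r)<S_{\rm G}(r)\le U(r)$. For $t\ge0$, consider the compatible hazards
$$\lambda^*(s|x)+t\{x-b(s)\}_+\qquad\text{and}\qquad\lambda^*(s|x)\,e^{-t\{x-b(s)\}_+}.$$
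As $t\to\infty$, the corresponding values of $S_{\rm G}(r)$ tend to $L(r)$ and $U(r)$ respectively.

(b) Any compatible hazard satisfying (M) is at least $\lambda^*$. Hence $S_{\rm G}(r)\le S^*_{\rm G}(r)$, with strict inequality under strict (M). The first family in (a) satisfies (M), and its value of $S_{\rm G}(r)$ moves continuously from $S^*_{\rm G}(r)$ toward $L(r)$. This identifies the set of values.

Let $E_s^*$ denote expectation under the density proportional to $f(x)S^*(s|x)$. The hazard of $S^*_{\rm G}$ is $E_s^*\lambda^*(s|X)$. The hazard of $S_{\rm KM}$ is the observed event rate among those at risk, namely
$$\frac{E\{A_1(s)\lambda(s|X_1)\}}{EA_1(s)}=\frac{E_s^*\{\lambda^*(s|X)\,S_C(se^X)\}}{E_s^*S_C(se^X)}.$$
Here $\lambda^*(s|x)$ is nondecreasing in $x$ and $S_C(se^x)$ is nonincreasing. By Chebyshev's association inequality, the ratio is at most $E^*_s\lambda^*(s|X)$. Under strict (M) this inequality is strict for $s$ near $r$, since both functions differ strictly between any $x<b(s)$ and $x'>b(s)$. Integrating over $s$ gives the comparison with $S_{\rm KM}(r)$.

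(c) Let $p_u$ and $p_0$ be the densities of $u$ and $e_0$, and let $h_1$ be the hazard of $e_1$. Since $\log(T_1/T_0)=e_1-e_0$, the quantity $s\lambda(s|x)$ is the mean of $h_1(\log s+e)$ under the density in $e$ proportional to
$$p_u(x-e)\,p_0(e)\,\Pr(e_1>\log s+e).$$
Log-concavity of $p_u$ makes this family increase with $x$ in the likelihood ratio order. Log-concavity of the density of $e_1$ makes $h_1$ nondecreasing. Hence $\lambda(s|x)$ is nondecreasing in $x$. Under strict log-concavity, both monotonicity statements are strict, and so is (M). ∎
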